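# AN ALMOST-LINEAR SCALING ALGORITHM FOR POLYNOMIALLY BOUNDED PRICE FUNCTIONS ON HYPERGRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible price function on a graph satisfies constraints $x(v)\le l+x(u)$. We ask whether scaling remains effective when the right-hand side is a sum of prices. We consider constraints $x(v)\le l+\sum_u c(u)x(u)$ with positive integer coefficients $c(u)$ and integer lengths $l$ of either sign. We give a deterministic $m^{1+o(1)}$ time algorithm that finds the greatest solution in a given box or reports that the box contains none. (Here $m$ is the size of the system; the coefficients, lengths, and box limits are integers bounded by a polynomial in $m$.) The classical bound for $n$ variables is $O(nm)$. The algorithm also solves the shortest hyperpath problem with negative lengths in almost-linear time, when the lengths and optimal values are polynomially bounded.

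**Key words.** shortest hyperpaths, grammar problem, Horn constraints, price functions, scaling

**AMS subject classifications.** 68Q25, 68R10, 90C35, 05C65

## 1. Introduction

Goldberg [13] computes shortest paths with negative lengths by finding a feasible price function. His method restores exact integral feasibility at every scale. For lengths at least $-N$, it therefore needs only $O(\log N)$ scales, instead of the $O(\log(nN))$ needed to drive an approximation error below $1/n$. We ask what becomes of scaling when arcs are replaced by hyperarcs, that is, by constraints such as
$$x(v)\le l+x(u)+x(w).$$
Such constraints describe shortest hyperpaths [12] and minimum-weight derivations in context-free grammars [16]. Up to a change of signs, they are the Horn constraints of [5].

For hyperarcs, the choice between integrality and approximation matters much more. The $n$ in $\log(nN)$ bounds the number of arcs on a path, and a derivation tree can have exponential size. Consider $x_0\le0$ and $x_{i+1}\le 2x_i$, with all variables in $[-1,1]$. The greatest solution is zero. Yet $x_i=\min\{1,(2^{i+1}-1)\epsilon\}$ violates no constraint by more than $\epsilon$. Even when the answer is small, a uniform approximation needs $\Omega(n)$ bits of precision to identify it.

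We show that scaling works if each node has its own precision and integrality is restored one node at a time. Our algorithm finds the greatest solution in a polynomially bounded box, or shows that there is none, in deterministic $m^{1+o(1)}$ time. Some bound on the values is needed for this running time: replacing $x_0\le 0$ by $x_0\le-1$ and removing the lower limits gives an answer with $\Theta(n^2)$ bits.

Earlier work is as follows. For nonnegative lengths, Knuth's generalization of Dijkstra's algorithm [16] takes near-linear time; see [20] for a recent improvement. For lengths of either sign, value iteration takes $O(nm)$ time; see Jeroslow, Martin, Rardin, and Wang [15]. Chandrasekaran and Subramani [5] give another strongly polynomial algorithm. In a box $[-X,X]^n$, repeatedly lowering violating variables takes $O(mX)$ time. Newton's method for semirings [11] reduces the problem to shortest path computations, but can need $\Omega(n)$ of them, as it does on the example above. For ordinary graphs, near-linear bounds are known for integer lengths [2], [18] and an almost-linear bound for real lengths [14]. We know of no earlier $O(m^{2-\epsilon})$ bound for hypergraphs with polynomially bounded values.

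Our one external tool is the dynamic minimum-ratio cycle structure of Chen, Kyng, Liu, Meierhans, and Probst Gutenberg [6]. Reducing a barrier potential along cycles while the costs change is the method of [7], [4], [6]. Liu [19] and Cui, Li, Miao, and Wang [9] use such potentials to detect changes in distances. We also use region growing [17], and a decomposition of derivations into paths related to the one in [11]. The new ingredient is a network with two layers. One layer determines how accurately each price must be known, and the other certifies integer upper bounds to that accuracy.

The network is defined in §3 and maintained in §4. The two main lemmas are in §§5 and 6, and the algorithm is in §7. In §8 we apply it to grammars and labeled paths.

## 2. Preliminaries

The input consists of a set $V$ of nodes, integer limits $b_0(v)\le a_0(v)$, and a set of *rules*
$$x(v)\le l+\sum_{u\in T}c(u)x(u).$$
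Here $v$ is the *head*, the nodes of $T$ are the *tails*, $l$ is an integer, and each $c(u)$ is a positive integer. A *solution* is a real function $x$ that satisfies the rules and $b_0\le x\le a_0$. The size $m$ counts nodes, rules, and tail occurrences. All input numbers have absolute value at most $X$, where $2\le X\le m^{O(1)}$. Running times count arithmetic operations.

The first lemma is classical (cf. [8], [15]).

**LEMMA 2.1.** *If there is a solution, there is a greatest solution $x^*$, and it is integral. The nodes can be ordered so that each $v$ either has $x^*(v)=a_0(v)$ or is the head of a rule that is tight at $x^*$ and whose tails all precede $v$.*

*Proof.* The set of solutions is compact and closed under pointwise maximum, so $x^*$ exists. Build the order greedily, and let $S$ be the set of nodes left over. No node of $S$ is at its upper limit, and every tight rule with head in $S$ has a tail in $S$. Raising all nodes of $S$ by the same small amount therefore gives a solution. Hence $S$ is empty. Integrality follows by induction along the order. □

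A system is *normal* if every rule has one or two tails, all coefficients are 1, the nodes of each rule are distinct, and each node occurs in at most three rules.

**LEMMA 2.2.** *The problem reduces in $O(m\log X)$ time to a normal system with $O(m\log X)$ nodes and numbers of absolute value at most $mX^2$.*

*Proof.* Rules without tails are absorbed into $a_0$; if this makes $a_0(v)<b_0(v)$, there is no solution. Evaluate each remaining sum by additions, using repeated doubling for the coefficients. For each addition $y+z$, introduce a node $t$ and the rule $t\le y+z$.

Next, give every node $x$ a chain $x\le h_1\le h_2\le\cdots$ with one copy for each occurrence as a head, and a chain $x\ge t_1\ge t_2\ge\cdots$ with one copy for each occurrence as a tail. Replace each occurrence by its copy. New nodes have limits $\pm mX^2$.

Every old solution extends to a new one by taking equality in the added rules. Every new solution restricts to an old one by monotonicity. □

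From now on the system is normal, $n$ is its number of nodes, and $X\le n^{O(1)}$ bounds its numbers. Until §7 we assume that $x^*$ exists.

A *circulation* is a real function on arcs, of either sign, that satisfies flow conservation. We use the minimum-ratio cycle solver of [6, §3], which includes the flow bookkeeping introduced in [7], in the following form.

**THEOREM 2.3** ([6]). *Let $H$ be a directed graph with $\mu$ arcs, each with a gradient $\gamma_j$ and a weight $\lambda_j>0$. For some $1\le\alpha\le\mu^{o(1)}$ and any $\kappa,\epsilon\in(0,1)$, there is a deterministic data structure that maintains a circulation $h$ under the following operations.*

- *Read $h_j$, or update the pair $(\gamma_j,\lambda_j)$.*
- STEP. *This either fails, in which case $\gamma\cdot\Delta\ge-\kappa\sum_j\lambda_j|\Delta_j|$ for every circulation $\Delta$, or adds to $h$ a circulation $\Delta$ with*
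$$\gamma\cdot\Delta=-\epsilon\kappa/\alpha,\qquad \sum_j\lambda_j|\Delta_j|\le\epsilon .$$
*It then lists a set of arcs that includes every $j$ for which $h_j$ has changed by more than $\epsilon/\lambda_j$ since $j$ was last listed or updated.*

*In $k$ steps, $O(k)$ arcs are listed. A sequence of $t$ operations takes $(\mu+t)\mu^{o(1)}$ time, provided that $t$, $|\gamma_j|$, $\lambda_j$, $1/\lambda_j$, $1/\kappa$, and $1/\epsilon$ are polynomially bounded in $\mu$.*

We fix the parameters
$$I=\lfloor\log_2n\rfloor+1,\qquad K=210I,\qquad \Lambda=\lceil\log_{3/2}(2X+1)\rceil,\qquad \theta=\frac1{32\Lambda^2},$$
$$\omega=\frac{\theta}{2K},\qquad \kappa=\frac{\omega}{10},\qquad \epsilon=\frac{\kappa}{12\alpha},\qquad \eta=\frac{\theta}{3n},\qquad \nu=\frac{\omega}{100X}.$$

## 3. Scaling framework and the two-layer network

The algorithm maintains integer functions $a,b$ and an integer $W$ such that
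$$b\le x^*\le a,\qquad a-b\le W. \tag{1}$$
Initially $a=a_0$, $b=b_0$, and $W=2X$. The values $a(v)$ only decrease, and the values $b(v)$ only increase. We halve $W$ until it is zero. Let $\delta=a-x^*$; this is a nonnegative integer function.

An *orientation* of a rule $x(v)\le l+x(u)+x(w)$ designates one tail $u$ as the *main* tail and the other tail $w$ as the *side*. A rule with one tail has a single orientation and no side. In that case every term involving $w$ below is zero.

The network $H$ has a root $o$ and two nodes $v',v''$ for each $v\in V$. It has three arcs for each node and two for each orientation. Each arc $j$ has a cost $c_j$ and a coefficient $\omega_j$.

| arc | endpoints | $c_j$ | $\omega_j$ |
|---|---|---|---|
| $\mathrm{cap}(v)$ | $o\to v'$ | $a(v)+\eta$ | $\omega$ |
| upper arc | $u'\to v'$ | $l+a(w)+3\eta$ | $\omega$ |
| $\mathrm{link}(v)$ | $v'\to v''$ | $\eta$ | $1$ |
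| lower arc | $u''\to v''$ | $l+\eta$ | $1$ |
| $\mathrm{floor}(v)$ | $v''\to o$ | $\eta-b(v)$ | $1$ |

Thus $H$ has $\mu=\Theta(n)$ arcs. At most six upper arcs enter each $v'$, and at most six lower arcs enter each $v''$.

An upper arc pays for its side at the fixed price $a(w)$. A lower arc instead draws flow through the cap and link of its side. Formally, let $J(j)=\{j,\mathrm{cap}(w),\mathrm{link}(w)\}$ if $j$ is a lower arc with side $w$, and let $J(j)=\{j\}$ otherwise. A circulation $h$ induces the *loads*
$$f_k=\sum_{j:\,k\in J(j)}h_j .$$
The loads satisfy conservation at every $v'$, since the same amount is added to $\mathrm{cap}(v)$ and $\mathrm{link}(v)$. We keep all loads positive and measure progress by
$$\Phi=\sum_j\,(c_jf_j-\omega_j\ln f_j).$$

Initially $h=1/X$ on upper and lower arcs and $h=13/X$ on floors. Conservation then gives $h\ge7/X$ on links and $h\ge1/X$ on caps. All loads lie between $1/X$ and $O(1/X)$, so the initial value of $\Phi$ is $O(n\log X)$.

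**LEMMA 3.1.** *Suppose that (1) holds and the loads are positive. Then $\Phi\ge-\mu\ln(1/\eta)$. If $\Phi$ does not exceed its initial value, all loads are polynomially bounded.*

*Proof.* Give $v'$ and $v''$ the price $x^*(v)$, and give $o$ the price zero. Since $h$ is a circulation, replacing costs by reduced costs does not change $\sum_j c_jh_j$.

The remaining part of $\sum_jc_jf_j$ consists of a term $h_j(c_{\mathrm{cap}(w)}+c_{\mathrm{link}(w)})$ for each lower arc $j$ with side $w$. The sum in parentheses equals $x^*(w)$ plus the reduced costs of those two arcs. Assign the term $h_jx^*(w)$ to $j$. This gives $\sum_j c_jf_j=\sum_j s_j^*f_j$, where
$$s_j^*=l+\eta+x^*(u)+x^*(w)-x^*(v)$$
on lower arcs and $s_j^*$ is the ordinary reduced cost elsewhere.

By (1) and the feasibility of $x^*$, every $s^*_j$ is at least $\eta$. Hence $\Phi\ge\sum_j(\eta f_j-\omega_j\ln f_j)$. Each term is at least $-\ln(1/\eta)$, and is at least $\eta f_j-\ln f_j$ when $f_j\ge1$. Both claims follow. □

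## 4. Maintaining the circulation

We keep a stored value $\bar f_j$ of each load and give the data structure
$$\gamma_j=\sum_{k\in J(j)}\Big(c_k-\frac{\omega_k}{\bar f_k}\Big),\qquad \lambda_j=\sum_{k\in J(j)}\frac1{\bar f_k}.$$
We write $\bar r(v)$ and $\bar y(v)$ for the stored loads of $\mathrm{cap}(v)$ and $\mathrm{link}(v)$.

The *group* of $w$ consists of $\mathrm{cap}(w)$, $\mathrm{link}(w)$, and the at most three lower arcs with side $w$. Every other arc is a group by itself. To *refresh* a group, we read its flows, set $\bar f=f$ on it, and update all its gradients and weights. This takes $O(1)$ operations. We refresh the group of every arc that STEP lists, and every group affected by an explicit change of flow or cost. The initial circulation and explicit flow changes are kept in an array outside the data structure.

A load $f_k$ depends on at most four arcs. They lie in the group of $k$ and have weight at least $1/\bar f_k$. Thus, once the required refreshes are done,
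$$|f_k-\bar f_k|\le4\epsilon\bar f_k. \tag{2}$$

The operation TOP-UP keeps loads from becoming too small. It applies to an arc $j$ with $\bar f_j<\nu$ and adds $\nu$ units of flow to a cycle through $j$. The cycle is $o,u',v',v'',o$ for an upper arc, $o,u',u'',v'',o$ for a lower arc, and $o,v',v'',o$ for the other arcs.

**LEMMA 4.1.** *A successful* STEP *keeps the loads positive and decreases $\Phi$ by at least $6\epsilon^2$. A* TOP-UP *decreases $\Phi$ by at least $\omega/2$.*

*Proof.* The load changes of a step satisfy $\sum_k|\Delta f_k|/\bar f_k\le\sum_j\lambda_j|\Delta_j|\le\epsilon$. By (2), all along the step $f_k$ is within $5\epsilon\bar f_k$ of $\bar f_k$, so $|1/f_k-1/\bar f_k|\le6\epsilon/\bar f_k$. The change in $\Phi$ is therefore at most $\gamma\cdot\Delta+6\epsilon^2=-6\epsilon^2$.

A TOP-UP decreases no load and multiplies $f_j$ by at least $1.9$. It increases $\sum_k c_kf_k$ by at most $(4X+6\eta)\nu\le\omega/20$. Since $\omega_j\ge\omega$ and $\ln1.9>0.6$, the claim follows. □

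The state is *stalled* if STEP has just failed. A stalled state has prices in both layers. We use them only in the analysis.

**LEMMA 4.2.** *In a stalled state there are prices $p(v)$ for $v'$ and $q(v)$ for $v''$, with price zero for $o$, that have the following properties. Put*
$$e(v)=a(v)+\eta-p(v),\qquad g(v)=p(v)+\eta-q(v).$$

1. *The reduced cost $s_j$ of each cap and upper arc satisfies $0.9\omega\le s_j\bar f_j\le1.1\omega$. For $\mathrm{cap}(v)$ this reduced cost is $e(v)$.*
2. *$1-\kappa\le g(v)\bar y(v)\le1+\kappa$ and $g(v)\le W+1$.*
3. *Every orientation satisfies $q(v)\le q(u)+l+a(w)+3\eta-(1-2\kappa)g(w)$.*

*Proof.* Give each arc $j$ the length $\kappa\lambda_j+\gamma_j$ and its reversal the length $\kappa\lambda_j-\gamma_j$. Since STEP failed, there is no negative cycle. So there is a feasible price function $\phi$ with $\phi(o)=0$, and
$$|\gamma_j+\phi(\mathrm{tail}\ j)-\phi(\mathrm{head}\ j)|\le\kappa\lambda_j\quad\text{for all }j.$$
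If $J(j)=\{j\}$, this says that the reduced cost of $j$ lies between $(\omega_j-\kappa)/\bar f_j$ and $(\omega_j+\kappa)/\bar f_j$. We obtain claim 1, the first part of claim 2, and claim 3 for rules with one tail. Caps and floors have positive reduced costs, so $g(v)\le a(v)-b(v)+3\eta\le W+1$.

For a lower arc $j$ with side $w$ we obtain
$$q(v)\le q(u)+l+a(w)+3\eta-\frac{1-\kappa}{\bar f_j}-\frac{\omega-\kappa}{\bar r(w)}-\frac{1-\kappa}{\bar y(w)}.$$
Drop the first two fractions and use $1/\bar y(w)\ge g(w)/(1+\kappa)$. □

The number $g(v)$ is the precision assigned to $v$. The next two sections show that it is coarse enough to allow certified updates of $a(v)$, and fine enough to control the growth of errors.

## 5. The lower operation

A node $v$ is *improvable* if $\bar y(v)\ge K\bar r(v)$. In a stalled state, the operation LOWER$(v)$ applies to an improvable node and sets
$$a(v)\leftarrow a(v)-\left\lceil\frac{\omega}{3\bar r(v)}\right\rceil .$$
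It computes no derivation of the new bound. The following lemma shows that the bound is nevertheless valid.

**LEMMA 5.1.** *In a stalled state, every node $v$ satisfies $\delta(v)\ge e(v)-84\,\omega I g(v)$.*

*Proof.* Consider only caps and upper arcs, with their positive reduced costs $s_j$ as lengths. Let $D(z)$ be the distance from $u'$ to $v'$ when $z=u\in V$, and let $D(o)$ be the distance from $o$ to $v'$.

The original cost of a shortest path from $o$ to $v'$ is $p(v)+D(o)$. The path consists of a cap followed by upper arcs. Since $x^*\le a$ and $x^*$ satisfies the rules, its cost is at least $x^*(v)+\eta$. Hence $\delta(v)\ge e(v)-D(o)$.

Put $\tau=84\,\omega g(v)$ and note that $I\tau\le g(v)$. It remains to show that $D(o)<I\tau$. Suppose otherwise, and let $B(t)=\{u\in V:D(u)\le t\}$.

For an upper arc $j$ from $u_1'$ to $u_2'$, Lemma 4.2(3) gives $q(u_2)\le q(u_1)+c_j$. Equivalently, $g(u_1)\le g(u_2)+s_j$. Therefore $g(u)\le2g(v)$ for every $u\in B(I\tau)$. By Lemma 4.2(2) and (2), the link of each such $u$ has load at least $1/(3g(v))$. By conservation, for $t<I\tau$ the caps and upper arcs that enter $B(t)$ from outside have total load at least $|B(t)|/(3g(v))$.

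An arc $j$ enters $B(t)$ from outside only if
$$D(\mathrm{head}\ j)\le t<D(\mathrm{tail}\ j)\le D(\mathrm{head}\ j)+s_j.$$
These values of $t$ form an interval of length at most $s_j$. This also holds for caps, because $t<D(o)$. Moreover, $f_js_j\le2\omega$, and at most seven of our arcs enter each node. Integrating over $t\in[i\tau,(i+1)\tau)$, for $0\le i<I$, gives
$$\frac{\tau\,|B(i\tau)|}{3g(v)}\le14\,\omega\,|B((i+1)\tau)|.$$
Thus $|B((i+1)\tau)|\ge2|B(i\tau)|$. It follows that $|B(I\tau)|\ge2^I>n$, a contradiction. □

**LEMMA 5.2.** LOWER *preserves (1) and decreases $\Phi$ by at least $\omega/4$.*

*Proof.* If $v$ is improvable, Lemma 4.2 gives
$$e(v)\ge\frac{0.9\,\omega K}{\bar y(v)}\ge0.8\,\omega Kg(v)=168\,\omega Ig(v).$$
By Lemma 5.1, $\delta(v)\ge e(v)/2\ge\omega/(3\bar r(v))$. Since $\delta(v)$ is an integer, we may round this bound up, and (1) is preserved.

No cost increases. The cost of $\mathrm{cap}(v)$ falls by at least $\omega/(3\bar r(v))$, and its load is at least $(1-4\epsilon)\bar r(v)$. □

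The rounding is the step that prevents the need for exponential precision. When $g(v)$ is tiny, evidence that $x^*(v)$ lies slightly below $a(v)$ lowers $a(v)$ by a whole unit.

## 6. Halving the window

Suppose that the state is stalled and no node is improvable. Lemma 4.2 then gives
$$0<e(v)\le\frac{1.1\,\omega K}{\bar y(v)}\le\theta g(v)\quad\text{for all }v. \tag{3}$$
The errors $\delta$ add up at rules with two tails. We show that the precisions $g$ add up at nearly the same rate, so that the ratio $\delta/g$ stays small.

**LEMMA 6.1.** *If the state is stalled, no node is improvable, and $W\ge1$, then $\delta(v)\le\lfloor W/2\rfloor$ for all $v$.*

*Proof.* Let $k(v)=\max\{1,\lceil\log_{3/2}g(v)\rceil\}$. By Lemma 4.2(2), $k(v)\le\Lambda$. Put $\rho=4\theta\Lambda=1/(8\Lambda)$, so that $\rho\le1/32$. We prove
$$\delta(v)\le4\theta k(v)g(v) \tag{4}$$
by induction along the order of Lemma 2.1. This gives $\delta(v)\le\rho g(v)\le\rho(W+1)\le W/2$, and the lemma follows by integrality.

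There is nothing to prove if $\delta(v)=0$, so let $\delta(v)\ge1$. Every node with $\delta>0$ has a tight rule whose tails precede it. Start at $v$ and repeatedly move to the tail of this rule with the larger value of $g$, until a node with $\delta=0$ is reached. We obtain nodes $u_0,u_1,\dots,u_t=v$, where $t<n$ and $\delta(u_0)=0$. Their rules have lengths $l_i$ and sides $w_i$, with
$$x^*(u_i)=l_i+x^*(u_{i-1})+x^*(w_i),\qquad g(w_i)\le g(u_{i-1}). \tag{5}$$
The nodes $u_0,\dots,u_{t-1}$ and all the sides precede $v$. They satisfy (4), and hence $\delta\le\rho g$.

We first use the upper layer. Sum the inequalities $s_j\ge0$ over the upper arcs of this path, and subtract the equalities in (5). Since $p-x^*=\delta+\eta-e$ and $3t\eta\le\theta$, we get
$$\delta(v)-e(v)\le\sum_i\delta(w_i)+\theta .$$
By (3) and $\delta(v)\ge1$,
$$(1-\theta)\delta(v)\le\theta g(v)+\sum_i\delta(w_i). \tag{6}$$

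We next use the lower layer. Fix $0\le i<t$. Sum Lemma 4.2(3) along the path from $u_i$ to $v$, and again subtract the equalities in (5). Since $q-x^*=\delta+2\eta-e-g$ and $e(u_i)>0$,
$$\delta(v)-e(v)-g(v)\le\delta(u_i)-g(u_i)+\sum_{j>i}\big(\delta(w_j)-(1-2\kappa)g(w_j)\big)+\theta .$$
Now use $\delta(v)\ge\theta$, inequality (3), the bound $\delta\le\rho g$ for earlier nodes, and $2\kappa,\theta\le\rho$. The result is
$$g(u_i)+\sum_{j>i}g(w_j)\le\frac{1+\rho}{1-2\rho}\,g(v)\le(1+4\rho)g(v). \tag{7}$$

Inequality (7) has two consequences. With $i=0$, it gives $\sum_jg(w_j)\le(1+4\rho)g(v)$. Together with (5), it gives
$$g(w_{i+1})\le\tfrac12(1+4\rho)g(v)\le\tfrac23g(v)\quad\text{for every }i.$$
A side $w$ with $\delta(w)\ge1$ has $g(w)\ge1/\rho>3/2$, and therefore $k(w)\le k(v)-1$. So every side satisfies $\delta(w)\le4\theta(k(v)-1)g(w)$.

Substituting in (6), and using $16\rho\Lambda=2$ and $4\theta k(v)\le1$, we find
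$$
\begin{aligned}
(1-\theta)\delta(v)&\le\theta\big[1+4(k(v)-1)(1+4\rho)\big]g(v)\\
&\le\theta\,(4k(v)-1)\,g(v)\\
&\le(1-\theta)\,4\theta k(v)g(v).
\end{aligned}
$$
This proves (4). □

## 7. The algorithm

The algorithm is given in Fig. 1. Each action is followed by the refreshes described in §4. The lists of improvable nodes and of arcs with $\bar f_j<\nu$ are updated during the refreshes.

```
procedure GREATEST-SOLUTION;
    a ← a₀;  b ← b₀;  W ← 2X;
    build H and the initial circulation;
    while W > 0 do
        if some arc j has stored load below ν then
            TOP-UP(j);
        else if STEP fails then
            if some node v is improvable then
                LOWER(v);
            else
                W ← ⌊W/2⌋;
                b(v) ← max(b(v), a(v) − W) for all v;
    return(a);
end.
```

FIG. 1. *Computing the greatest solution.*

**LEMMA 7.1.** *If a solution exists, the procedure returns $x^*$ in $n^{1+o(1)}$ time.*

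*Proof.* Lemmas 5.2 and 6.1 show that (1) is invariant. When $W=0$ it gives $a=x^*$.

Halving $W$ happens $O(\log X)$ times and takes $O(n)$ operations each time. It can only lower the costs of floors, so it does not increase $\Phi$. By Lemmas 4.1 and 5.2, every other iteration decreases $\Phi$ by at least $\epsilon^2$. By Lemma 3.1 and the initial bound on $\Phi$, there are
$$O\big(n\log(nX)/\epsilon^2\big)=n\,\alpha^2\log^{O(1)}n$$
such iterations. Each takes $O(1)$ amortized operations.

It remains to check the range condition of Theorem 2.3. Loads decrease only in steps, and a step is attempted only when all stored loads are at least $\nu$. Thus no load falls below $\nu/2$. Lemma 3.1 bounds the loads from above. All gradients, weights, and reciprocals of weights are therefore polynomially bounded. □

**THEOREM 7.2.** *Consider a system of rules $x(v)\le l+\sum_uc(u)x(u)$ of size $m$, with positive integer coefficients, integer lengths, and integer lower and upper limits, all polynomially bounded in $m$. A deterministic algorithm finds its greatest solution, or reports that it has no solution, in $m^{1+o(1)}$ time.*

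*Proof.* Apply Lemma 2.2 and run the procedure. Stop it if $a(v)<b(v)$ for some $v$, or if it violates the operation bound or the numerical bounds proved for solvable systems. If it returns a function, check that this function is a solution.

If the system is solvable, Lemma 7.1 shows that the run is not stopped and that it returns $x^*$. Otherwise the run is stopped or the check fails, and we report that there is no solution. □

## 8. Extensions to grammars and labeled paths

Consider a context-free grammar with an integer weight on each production. The weight of a derivation is the sum of the weights of its productions, counted with multiplicity. A nonterminal is *productive* if it derives a terminal string. The *grammar problem* asks for the minimum derivation weight of every productive nonterminal. With nonterminals as nodes and productions as hyperarcs, it is the shortest hyperpath problem with additive lengths.

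**COROLLARY 8.1.** *Let a grammar have size $m$, and let its weights and a given integer $X$ be polynomially bounded in $m$. In deterministic $m^{1+o(1)}$ time one can either solve the grammar problem, giving an optimal first production for every productive nonterminal, or report correctly that some minimum is $-\infty$ or is finite and outside $[-X,X]$.*

*Proof.* Remove the unproductive nonterminals and the productions containing them, using the linear-time closure algorithm of [10]. For each production of weight $l$ that rewrites $A$ to a string with nonterminals $B_1,\dots,B_k$, write the rule $x(A)\le l+\sum_ix(B_i)$. Apply Theorem 7.2 with limits $\pm X$.

If $x^*$ is returned, run the closure algorithm again using only the productions that are tight at $x^*$. By induction on derivations, every solution is a lower bound on all derivation weights. So if the closure reaches every nonterminal, it gives derivations of weight $x^*$, and these are optimal.

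Conversely, suppose that all minima lie in $[-X,X]$. They form a solution, which must then be the greatest one. Every subderivation of an optimal derivation is optimal, so optimal derivations use only tight productions. The closure therefore reaches every nonterminal. □

In the *context-free path problem* [1], the arcs of a graph carry labels, and we seek shortest walks whose label strings belong to a given language. Bradford and Thomas [3] allow negative lengths when the underlying graph has no negative cycle. The next result allows negative cycles, since the language may prevent a walk from repeating them.

**COROLLARY 8.2.** *Fix a grammar in Chomsky normal form. Let a labeled graph have $n$ nodes and polynomially bounded integer lengths. Suppose that, for every nonterminal $A$ and all nodes $i,j$, the minimum length of a walk from $i$ to $j$ whose label is derivable from $A$ is either $+\infty$ or within a given polynomial bound in absolute value. Then all these minima can be computed in $n^{3+o(1)}$ time.*

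*Proof.* We may assume that there is at most one arc for each ordered pair and label. Use nonterminals $(A,i,j)$. A production $A\to BC$ gives the productions $(A,i,j)\to(B,i,k)(C,k,j)$ of weight zero. A production $A\to\sigma$ gives a terminal production for each arc labeled $\sigma$, weighted by its length. The new grammar has size $O(n^3)$, and Corollary 8.1 applies. □

Value iteration on the same system takes $O(n^5)$ time.

## 9. Concluding remarks

Within a polynomially bounded box, sums of prices can be handled in almost-linear time, even though no uniform polynomial precision identifies the solution. The factor $m^{o(1)}$ comes from Theorem 2.3. The rest of the algorithm contributes only logarithmic factors, so a polylogarithmic version of that theorem would give a near-linear bound. We improve no bound for ordinary graphs.

The analysis relies on the head of each rule having coefficient 1 and the tails having integer coefficients. This gives both the acyclic order of Lemma 2.1 and the rounding in LOWER. It does not cover averaging constraints, such as those of Markov decision processes.

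Goldberg's bound depends only on the most negative length, whereas ours requires a bound on the values as well. With unit-cost arithmetic on long integers, is there an $O(m^{2-\epsilon}\log N)$ algorithm for all systems with lengths at least $-N$? Our proof does not give one, because the number of precision levels in Lemma 6.1 can then be linear in $n$.

## REFERENCES

[1] C. BARRETT, R. JACOB, AND M. MARATHE, *Formal-language-constrained path problems*, SIAM J. Comput., 30 (2000), pp. 809–837.

[2] A. BERNSTEIN, D. NANONGKAI, AND C. WULFF-NILSEN, *Negative-weight single-source shortest paths in near-linear time*, in Proc. 63rd IEEE FOCS, 2022.

[3] P. G. BRADFORD AND D. A. THOMAS, *Labeled shortest paths in digraphs with negative and positive edge weights*, RAIRO Theor. Inform. Appl., 43 (2009), pp. 567–583.

[4] J. VAN DEN BRAND, Y. P. LIU, AND A. SIDFORD, *Dynamic maxflow via dynamic interior point methods*, in Proc. 55th ACM STOC, 2023.

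[5] R. CHANDRASEKARAN AND K. SUBRAMANI, *A combinatorial algorithm for Horn programs*, Discrete Optim., 10 (2013), pp. 85–101.

[6] L. CHEN, R. KYNG, Y. P. LIU, S. MEIERHANS, AND M. PROBST GUTENBERG, *Almost-linear time algorithms for incremental graphs: Cycle detection, SCCs, s-t shortest path, and minimum-cost flow*, in Proc. 56th ACM STOC, 2024; arXiv:2311.18295.

[7] L. CHEN, R. KYNG, Y. P. LIU, R. PENG, M. PROBST GUTENBERG, AND S. SACHDEVA, *Maximum flow and minimum-cost flow in almost-linear time*, in Proc. 63rd IEEE FOCS, 2022; arXiv:2203.00671.

[8] R. W. COTTLE AND A. F. VEINOTT, JR., *Polyhedral sets having a least element*, Math. Programming, 3 (1972), pp. 238–249.

[9] B. CUI, H. LI, X. MIAO, AND H. WANG, *Partially dynamic single-source shortest paths in almost-linear time*, arXiv:2610.07468, 2026.

[10] W. F. DOWLING AND J. H. GALLIER, *Linear-time algorithms for testing the satisfiability of propositional Horn formulae*, J. Logic Programming, 1 (1984), pp. 267–284.

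[11] J. ESPARZA, S. KIEFER, AND M. LUTTENBERGER, *Newtonian program analysis*, J. ACM, 57 (2010), article 33.

[12] G. GALLO, G. LONGO, S. PALLOTTINO, AND S. NGUYEN, *Directed hypergraphs and applications*, Discrete Appl. Math., 42 (1993), pp. 177–201.

[13] A. V. GOLDBERG, *Scaling algorithms for the shortest paths problem*, SIAM J. Comput., 24 (1995), pp. 494–504.

[14] I. M. HAIR, G. Z. LI, J. LI, AND J. ZHANG, *Bellman-Ford in almost-linear time*, arXiv:2607.19346, 2026.

[15] R. G. JEROSLOW, K. MARTIN, R. L. RARDIN, AND J. WANG, *Gainfree Leontief substitution flow problems*, Math. Programming, 57 (1992), pp. 375–414.

[16] D. E. KNUTH, *A generalization of Dijkstra's algorithm*, Inform. Process. Lett., 6 (1977), pp. 1–5.

[17] T. LEIGHTON AND S. RAO, *Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms*, J. ACM, 46 (1999), pp. 787–832.

[18] J. LI, C. MOWRY, AND S. RAO, *Faster negative-weight shortest paths and directed low-diameter decompositions*, arXiv:2510.22721, 2025.

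[19] Y. P. LIU, *Incremental shortest paths in almost-linear time via a modified interior point method*, preprint, 2025.

[20] *Breaking the sorting barrier for shortest hyperpaths*, arXiv:2612.50160.
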